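# Finding the Shortest Peptide Hit in a Constant Number of Rounds of Pass/Fail Tests

Claude

*Autonomous unpublished manuscript*

**Contents.** 1 Exact Peptide Optimization in a Few Rounds. 2 Lower Bounds, and Where Probability-of-improvement Stalls. References.

## 1 Exact Peptide Optimization in a Few Rounds

### 1.1 Problem Formulation

A peptide is a word $x\in E=\{0,\dots,K-1\}^L$ whose letters are amino acids or classes of amino acids. The letter $0$ is a spacer residue that fills unused positions. The *length* of $x$ is the size of the smallest interval containing the labeling site and all non-spacer positions.

There are $d$ activities, with unknown scores $s_1,\dots,s_d:E\to\mathbb R$. A peptide is a *hit* if all its scores are nonnegative. An activity that must be absent is handled by negating its score. Given a known fitness $f$, such as minus the length, we want

$$\operatorname*{arg\,max}_{x\text{ a hit}} f(x).\tag{1}$$

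A test of $x$ for activity $i$ returns only $y=\operatorname{sign}(s_i(x)+\sigma\zeta)$, with $\operatorname{sign}0=+1$. Here $\sigma\in[0,1]$ is known, and $\zeta$ is a standard logistic variable drawn afresh for each test. Tests are run in rounds, and each round is chosen before any of its outcomes is seen.

The POOL method [13] poses (1), sets its exact solution aside as infeasible, and instead maximizes the probability of improving on a benchmark. Its $1-1/e$ guarantee concerns one batch. It leaves open how many tests and rounds (1) itself requires.

We answer this question for the Bayesian Naïve Bayes model. Start from one positive and one negative example of each activity, possibly with no known hit. Then **$O(L^{1+\alpha})$ tests in $O(1/\alpha)$ rounds find an exactly shortest hit**, in polynomial time, even if each activity is exponentially rare. Four rounds suffice with $O(L^{3/2+\alpha})$ tests. A fully sequential policy can need $\Omega(L)$ tests. The method extends to interacting positions, and it solves instances on which POOL needs exponentially many tests to make any progress.

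Earlier guarantees for hidden constraints on discrete spaces are worst-case. Lowd and Meek [8] approximate the fewest changes needed to flip a Boolean linear classifier within a factor 2. Abasi, Abdi and Bshouty [1] learn weights in $\{0,\dots,t\}$ with $L^{O(t)}$ tests in two rounds. Messana et al. [9] prove an $\Omega(L^{1/\epsilon})$ lower bound for deterministic $(1-\epsilon)$-approximation under one hidden knapsack constraint, and observe empirically that average instances are easier. Nearly linear bounds are known when tests range over $\mathbb R^L$ and the goal is small average error [2, 5, 6]. These do not solve (1): peptides cannot be adjusted continuously, and the optimum lies in an exponentially rare part of $E$.

Sect. 1.2 gives the model, Sect. 1.3 states the guarantees and shows how to learn one score, and Sect. 1.4 solves (1). Sect. 2 proves the lower bounds.

### 1.2 Activity Model: Naïve Bayes and Local Interactions

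Each score has the form

$$s(x)=\beta+\sum_{A\in\mathcal A}w_A(x_A).$$

The family $\mathcal A$ of sets of positions is known. Each set has at most $D$ elements, and each position lies in at most $D$ sets. The score is *additive* if the sets are single positions. Larger sets allow, for example, Markov chain and contact-map models.

Naïve Bayes is the additive case in which $\beta$ is the class log-odds and $w_j(k)=\log(\theta_{1,j}(k)/\theta_{0,j}(k))$. For $\sigma=0$ a test returns the verdict of the true classifier. For $\sigma=1$ it follows equation (2) of [13], where distinct peptides with the same class sequence provide independent repeats.

Let $\operatorname{osc}$ denote maximum minus minimum. Let $v_j$ be the change in $s$ when letter $1$ is placed at position $j$ of the all-spacer peptide. We use two conditions, with parameters $B$ and $\Theta$:

$$\sum_{A}\exp(\operatorname{osc}(w_A)/B)\le BL,\tag{T}$$

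$$\sum_j\sin^2(\theta v_j/2)\ge L/B\quad\text{for all }1\le\theta\le\Theta.\tag{N}$$

Condition (T) gives $\operatorname{osc}(w_A)=O(\log L)$ and $\sum_A\operatorname{osc}(w_A)^2=O(L)$. Condition (N) says that the effects are not all close to multiples of one number. Such conditions are standard in Littlewood–Offord theory [11].

A prior on $d$ additive scores is *regular* if the intercepts $\beta_i$ and the vectors $w_{ij}\in\mathbb R^K$ are all independent, and:

- $\mathbb E\exp(\operatorname{osc}(w_{ij})/B)\le B$ and $\operatorname{Var}\beta_i\le B$;
- each $\beta_i$, and each difference $w_{ij}(k)-w_{ij}(k')$ with $k\ne k'$, has density at most $B$;
- $\mathbb P(w_{ij}(1)-w_{ij}(0)\ge1/B)\ge1/B$.

The Dirichlet priors of [13] are regular when their parameters lie in a fixed compact subset of $(0,\infty)$ and the class probability has a $\mathrm{Beta}(a,b)$ prior, with $a$ in that set and any $b\ge1$. Indeed, the differences and intercepts are signed sums of independent log-Gamma variables. For shapes in a compact set, these variables have positive, bounded densities and exponential tails.

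Throughout, $L\to\infty$ with $K,D,d,B$ fixed. Constants $c,C$ may depend on these and on the other fixed parameters of a statement. We put $Q=\log L$, and $\tilde O$ hides powers of $Q$. A quantity is *negligible* if it is $L^{-\omega(1)}$. An event holds *with overwhelming probability* (w.o.p.) if it fails with negligible probability.

### 1.3 The Learning Plan: Testing Near the Threshold

#### 1.3.1 Performance Guarantees

**Theorem 1.** Fix $\alpha\in(0,1]$ and $\gamma>0$. Under any regular prior, the following holds on an event of prior probability $1-o(1)$.

Suppose that each $s_i$ is nonnegative on at least $e^{\gamma L}$ peptides and negative on at least $e^{\gamma L}$ peptides. Suppose we are given one arbitrary peptide of each kind for each $i$. Then a polynomial-time policy w.o.p. returns a shortest hit, or correctly reports that there is none. It uses either

- $O(L^{1+\alpha})$ tests in $O(1/\alpha)$ rounds, or
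- $O(L^{3/2+\alpha})$ tests in four rounds.

The policy uses the fixed constants but not the prior. It rests on the next theorem, which involves no prior. We write $\operatorname{dist}$ for Hamming distance.

**Theorem 2.** Fix $\alpha\in(0,1]$ and $p\ge0$, and let $L^{-p}\le\varepsilon\le1$. Let $s$ satisfy (T), and (N) with $\Theta=L^{p+2}$. Suppose we are given $x^+,x^-$ such that either

(a) $s$ is additive, $\max s\ge L/B$, $\min s\le-L/B$, and $s(x^+)\ge0>s(x^-)$; or

(b) $s(x^+)\ge L/B$ and $s(x^-)\le-L/B$.

A polynomial-time policy using $O(L^{1+\alpha}(1+\sigma^2/\varepsilon^2))$ tests in $O((p+1)/\alpha)$ rounds returns an estimate $\hat s$ with the following property. For a random scale $\rho\in[1,C]$, the error $\Delta=\hat s-\rho s$ satisfies w.o.p.

$$|\Delta(x)-\Delta(x')|\le\varepsilon\operatorname{dist}(x,x')/\sqrt L\quad\text{for all }x,x',\tag{2}$$

and for each fixed $x$, w.o.p.

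$$|\Delta(x)|\le\varepsilon.\tag{3}$$

Four rounds suffice if the number of tests is multiplied by $\sqrt L/\varepsilon$.

**Corollary 1.** Let every $s_i$ satisfy the hypotheses of Theorem 2, let $f$ be arbitrary, and put $\delta=2\varepsilon\sqrt L$. W.o.p., the fittest peptide with all $\hat s_i\ge\delta$ is a hit, and is at least as fit as every peptide with all $s_i\ge2\delta$.

Suppose also that $f$ takes at most $M$ values, and that the intercepts have densities at most $B$ and are independent of each other and of the effects. Then the probability that the hypotheses hold and this rule fails to solve (1) is at most $2dMB\delta+o(1)$.

*Proof.* By (2) and (3), $|\Delta_i|\le\delta$ on all of $E$, which gives the first claim. For the second, lower the intercepts by $2\delta$ one at a time. The optimal fitness is monotone in each intercept, with at most $M$ jumps. So each step changes it with probability at most $2MB\delta$. $\square$

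This argument is a simple case of the gap estimates of smoothed analysis [4]. For $\sigma=0$, any inverse polynomial $\delta$ costs only $O(L^{1+\alpha})$ tests. The shortest hit is therefore identified even with interactions, although the final offline search may then be computationally hard.

We prove Theorem 2 in the rest of Sect. 1.3. Put

$$R=L^{\alpha/10},\qquad N=\lceil LR^6\rceil,\qquad\eta_*=\varepsilon/R.$$

Each test below stands for the majority of an odd number, about $Q^2(1+\sigma^2/\eta_*^2)$, of repeats. The majority is the sign of $s(x)$ plus the median noise. This median is symmetric, and by Hoeffding's inequality it is at most $\eta_*$ in size w.o.p. We may therefore assume from now on that

$$y=\operatorname{sign}(s(x)+\zeta),\qquad\mathbb E\zeta=0,\qquad|\zeta|\le\eta_*\le1.$$

#### 1.3.2 From Marginal Examples to Clear Ones

The first lemma reduces case (a) to case (b), with a different constant. Its opening step is that of [8].

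**Lemma 1.** In case (a), two rounds and $\tilde O(LR^2)$ tests w.o.p. produce one peptide with score at least $cL$ and one with score at most $-cL$.

*Proof.* Change $x^+$ into $x^-$ one position at a time. Label the endpoints $+$ and $-$, and test the other peptides on the path. We obtain $u^+,u^-$ that differ at a single position $j_0$, with $s(u^+)\ge-1$ and $s(u^-)\le1$. Both scores are $O(Q)$ in size. For $j\ne j_0$, let $\xi_{jk}=w_j(k)-w_j(u^+_j)$ be the effect of the substitution $(j,k)$.

The gains $G_j=\max_k\xi_{jk}$ satisfy $\sum G_j\ge L/B-O(Q)$ and $\sum G_j^2=O(L)$. By Cauchy–Schwarz, $\Omega(L)$ of them are at least $a_0=1/(2B)$. Let $a$ be a median of those. Then $\Omega(L)$ positions have $G_j\ge a$, and a uniformly random substitution has effect in $[a_0,a]$ with probability at least $c$. Define $a'$ in the same way for losses.

Let $\xi_1,\xi_2,\dots$ be the effects of independent uniform substitutions, and let $u$ be uniform on $\{u^+,u^-\}$. Put $W_t=s(u)+\zeta+\xi_1+\dots+\xi_t$ and $T=\lceil Q^3\rceil$. For $t$ uniform on $\{0,\dots,2T\}$, define the nondecreasing function $\pi(z)=\mathbb P(W_t+z\ge0)$. We claim that

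$$\pi(a)-\pi(0)\ge L^{-o(1)},\qquad\pi(0)-\pi(-a')\ge L^{-o(1)}.\tag{4}$$

No interval of length $a_0$ contains $\xi_1$ with probability above $1-c$. By the Kolmogorov–Rogozin inequality [10], $\xi_1+\dots+\xi_T$ therefore lies in a given interval of length $O(Q)$ with probability $O(Q/\sqrt T)=o(1)$. By (T), the first $T$ steps all have size at most $\sqrt Q$ with probability $1-o(1)$.

A large negative sum takes the walk from $u^+$ below zero, and a large positive sum takes the walk from $u^-$ above zero. Hence $W$ enters $[-\sqrt Q,\sqrt Q]$ by time $T$ with probability at least $1/3$.

From its first entry, require steps in $[-a',-a_0]$ until the walk is negative, then steps in $[a_0,a]$ until it lies in $[-a,0)$. This takes $O(\sqrt Q)$ steps and has probability $e^{-O(\sqrt Q)}$. The uniform $t$ selects that moment with probability $1/(2T+1)$. This proves the first bound in (4), and the second is symmetric.

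In the second round, test $\lceil Q^2R^2\rceil$ peptides for each $(j,k)$. Build each from a fresh $u$ and $t$ by applying $t$ random substitutions and then $(j,k)$. Positions collide with probability $\tilde O(1/L)$, so w.o.p. the pass frequency is within $1/R$ of $\pi(\xi_{jk})$.

Accept $(j,k)$ if its frequency exceeds that of $(j,u_j^+)$ by more than $2/R$. Every accepted substitution has positive effect, and by (4) every substitution with effect at least $a$ is accepted. At each position of $u^+$, apply a uniformly chosen accepted substitution if there is one. Independently, $\Omega(L)$ positions each gain at least $a_0$ with probability at least $1/K$. The resulting score is at least $cL$ w.o.p. The negative example is built symmetrically. $\square$

#### 1.3.3 Libraries on Which the Score Is Additive

A *design* is a collection of disjoint blocks of positions. A *background* fixes all other positions. The resulting *library* is the uniform distribution on all ways of filling the blocks.

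**Lemma 2.** Given peptides with scores at least $cL$ and at most $-cL$, we can construct, without tests, $O(1)$ designs with $L+1$ backgrounds each, such that w.o.p.:

1. Every $A\in\mathcal A$ is a block of some design, and all other blocks are single positions.
2. On each library, $s$ is additive over the blocks, and each block has the same effect as in the all-spacer peptide.
3. Any two designs, equal or not, share a set $J$ of single-position blocks with $\sum_{j\in J}\sin^2(\theta v_j/2)=\Omega(L)$ for $1\le\theta\le\Theta$.
4. Each design has a background with $|\mathbb Es|=O(Q)$.

*Proof.* Call two positions adjacent if some $A$ contains both. Mark each position independently with a small constant probability $\kappa$. Let $J_0$ be the set of marked positions with no marked neighbor. W.o.p. $|J_0|\le2\kappa L$.

By (N), the sum in item 3 taken over $J_0$ has mean at least $\kappa L/(2B)$. Changing one mark changes it by $O(1)$, and it is $O(L)$-Lipschitz in $\theta$. The bounded differences inequality and a union bound over a polynomial grid show that w.o.p. it is at least $\kappa L/(3B)$ for all $\theta\in[1,\Theta]$.

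By greedy coloring, split $\mathcal A$ into $O(1)$ classes, each with at most $\kappa^2L$ sets that are disjoint and mutually non-adjacent. A design consists of one class, together with the positions of $J_0$ that are neither in nor adjacent to its sets. It omits $O(\kappa^2L)$ positions of $J_0$. For small $\kappa$, items 1 and 3 follow.

For the backgrounds, take a path between the two given peptides and put spacers at all outside positions adjacent to a block. Any $A$ that meets a block then contains only positions of that block and spacers. This gives item 2.

Blocks and spacers overwrite $O(\kappa L)$ positions. By (T) and Cauchy–Schwarz, this changes a score by $O(\sqrt\kappa L)$. For small $\kappa$, the mean score therefore changes sign along the path. Its steps are $O(Q)$, which gives item 4. $\square$

Until Sect. 1.3.6 we work on one library. Let $\mathcal H$ be the space of functions additive over its blocks, including constants, with $\langle a,a'\rangle=\mathbb E[aa']$. It has dimension $O(L)$. For $g\in\mathcal H$, let $g_j$ be the centered part on block $j$.

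We have $|s_j|=O(Q)$ and $V:=\operatorname{Var}s\asymp L$, by (T) and item 3 at $\theta=1$. Blocks have $O(1)$ states, so $\operatorname{osc}(g_j)^2\le C\operatorname{Var}g_j$. Hence if $\|a\|\le1$, then $|a|=O(\sqrt L)$ everywhere, and $|a|\le Q$ w.o.p. by Hoeffding's inequality.

#### 1.3.4 Local Independence

A pass/fail test would reveal magnitudes if we could add a continuous random offset to the score, as in dithered one-bit sensing [3]. Peptides have no continuous parameter. The next lemma shows that their own score can serve as the offset: at very fine scales it is spread evenly, and almost independently of additive functions uncorrelated with it.

Let $\varphi$ be the normal density with mean $\mathbb Es$ and variance $V$.

**Lemma 3.** Let $g\in\mathcal H$ satisfy $\operatorname{Cov}(g,s)=0$ and $\operatorname{Var}g=\tilde O(1)$. Let $h:\mathbb R\to\mathbb C$ have $|h|\le1$, total variation $\tilde O(1)$, and support in an interval of length $\ell\ge\sqrt L/\Theta$. Then

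$$\mathbb E[e^{ig}h(s)]=\mathbb E[e^{ig}]\int h\varphi+\tilde O(\ell/L).$$

*Proof.* We may center $g$. Put $u_j=\theta s_j+g_j$ and $\chi(\theta)=\prod_j\mathbb Ee^{iu_j}$.

*Large frequencies.* For $j\in J$,

$$|\mathbb Ee^{iu_j}|^2\le1-c\sin^2\big((u_j(1)-u_j(0))/2\big).$$

Also $\sin^2(z+z')\ge\frac12\sin^2z-z'^2$. For $0<|\theta|<1$, choose an integer $k$ with $1\le k|\theta|\le2$ and use $|\sin kz|\le k|\sin z|$. Item 3 of Lemma 2 then gives

$$|\chi(\theta)|\le\exp\big(-cL\min(\theta^2,1)+C\operatorname{Var}g\big),\qquad|\theta|\le\Theta.\tag{5}$$

*Small frequencies.* We use Tikhomirov's differential equation method [14]. Let $\chi_{-j}$ be $\chi$ without its $j$th factor. Then

$$\mathbb E[is_je^{iu_j}]=-\mathbb E[s_ju_j]+O(Q\|u_j\|^2),\qquad|\mathbb E[s_ju_j]|=O(Q\|u_j\|),\qquad|\chi_{-j}-\chi|\le\|u_j\|.$$

Since $\sum_j\mathbb E[s_ju_j]=\theta V$, it follows that

$$\chi'(\theta)=\sum_j\mathbb E[is_je^{iu_j}]\chi_{-j}=-\theta V\chi(\theta)+O\big(Q(\theta^2V+\operatorname{Var}g)\big).$$

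Solving this equation gives

$$|\chi(\theta)-\chi(0)e^{-\theta^2V/2}|=O\big(|\theta|Q(\theta^2V+\operatorname{Var}g)\big).$$

Use this bound for $|\theta|\le Q^C/\sqrt L$, with $C$ large, and (5) elsewhere. We obtain

$$\int_{-\Theta}^{\Theta}|\chi(\theta)-\chi(0)e^{-\theta^2V/2}|\,d\theta=\tilde O(1/L).\tag{6}$$

*Inversion.* Esseen's inequality [10] bounds $\mathbb P(|s-z|\le t)$ by $Ct\int_{|\theta|\le1/t}|\mathbb Ee^{i\theta s}|\,d\theta$. With (5) at $g=0$, this gives

$$\mathbb P(|s-z|\le t)=O\big((t+1/\Theta)/\sqrt L\big)\quad\text{for all }z\text{ and }t\ge0.\tag{7}$$

Let $\tilde h$ be $h$ convolved with a probability density whose Fourier transform is supported in $[-\Theta,\Theta]$ and whose first absolute moment is $O(1/\Theta)$. A rescaled multiple of $(\sin z/z)^4$ will do. By (7) and the bound on total variation,

$$\mathbb E|h(s)-\tilde h(s)|=\tilde O\big(1/(\Theta\sqrt L)\big)=\tilde O(\ell/L).$$

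The same holds under $\varphi$. The Fourier transform of $\tilde h$ is bounded by $\ell$ and supported in $[-\Theta,\Theta]$. Fourier inversion and (6) finish the proof. $\square$

To apply the lemma we need two smooth functions. Let $\psi$ and $F$ be the convolutions of $1_{[-2,2]}(z)$ and $z1_{[-2Q,2Q]}(z)$ with the $\mathcal N(0,Q^{-2})$ density. Then $\psi$ is even, $0\le\psi\le1$, and $\int\psi=4$. Up to negligible errors:

- $\psi=1$ on $[-1,1]$, and both $\psi$ and its integral vanish outside $[-3,3]$;
- $F(z)=z$ on $[-Q,Q]$;
- $\psi$ and $F$ are mixtures of the functions $e^{itz}$, $|t|\le Q^2$, with complex weights of total mass $\tilde O(1)$.

The next lemma says that tests near the estimated threshold measure the error of the estimate linearly.

**Lemma 4.** Suppose $|\mathbb Es|=O(\sqrt L)$. Let $\hat s=\rho s-r\in\mathcal H$, where $\rho\asymp1$, $\operatorname{Cov}(r,s)=0$ and $\|r\|=O(\eta)$, with $\eta_*\le\eta\le\sqrt L/R^2$. Put $\tau=Q^3\eta$, and let $\nu$ be the library reweighted in proportion to $\psi(\hat s/\tau)$.

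Then $\mathbb E\psi(\hat s/\tau)\asymp\tau/\sqrt L$. Moreover, every $a\in\mathcal H$ with $\|a\|\le1$ and $\operatorname{Cov}(a,s)=0$ satisfies

$$2\tau\,\mathbb E_\nu[ya]=\langle r,a\rangle+\tilde O\big(\tau(1+\tau)/\sqrt L\big).$$

*Proof.* Condition on $\zeta$. W.o.p. $|a|\le Q$ and $|r|+|\rho\zeta|\le\tau$. All integrands are polynomially bounded. In $\mathbb E[a\psi(\hat s/\tau)y]$ we may therefore replace $a$ by $F(a)$ and insert the cutoff $|\rho s|\le4\tau$, at negligible cost.

Expand $F$ and $\psi$ into exponentials with frequencies $t$ and $t'$. Apply Lemma 3 to each term, with

$$g=ta-t'r/\tau,\qquad h(z)=e^{it'\rho z/\tau}\operatorname{sign}(z+\zeta)\,1_{\{|\rho z|\le4\tau\}}.$$

The support is long enough because $\tau\ge L^{-p-1}$. Reassembling the terms gives

$$\mathbb E[a\psi(\hat s/\tau)y]=\mathbb E\Big[a\int_{|\rho z|\le4\tau}\psi\Big(\frac{\rho z-r}{\tau}\Big)\operatorname{sign}(z+\zeta)\varphi(z)\,dz\Big]+\tilde O(\tau/L).$$

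Since $|\varphi'|=O(1/L)$, replacing $\varphi(z)$ by $\varphi(0)$ costs $O(\tau^2/L)$. For $|z|\le1$, we have $\int\psi(u)\operatorname{sign}(u+z)\,du=2z$ up to a negligible error. The inner integral thus becomes $2\varphi(0)(r+\rho\zeta)/\rho$. Averaging over $\zeta$,

$$\mathbb E[a\psi(\hat s/\tau)y]=\frac{2\varphi(0)}\rho\langle r,a\rangle+\tilde O\big(\tau(1+\tau)/L\big).$$

The same computation without $a$ and $y$ gives $\mathbb E\psi(\hat s/\tau)=4\tau\varphi(0)/\rho$, with the same error. Divide, using $\varphi(0)\asymp L^{-1/2}$. $\square$

#### 1.3.5 The Algorithm on One Design

Let $\Phi_x\in\mathcal H$ be the known function with $\langle\Phi_x,a\rangle=a(x)$ for all $a\in\mathcal H$. The algorithm follows the pattern of margin-based and perceptron active learning [2, 5, 6]. Lemmas 3 and 4 replace the continuous input distributions used there.

**Algorithm 1.** (Learning the Score on One Design)

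```
Require: a design and its backgrounds from Lemma 2.
1: Test ⌈Q²R⁶⌉ uniform fillings of each background.
   Keep the background whose mean outcome is nearest 0.
2: Test N uniform fillings X_t, with outcomes y_t.
   ŝ ← (√L/N) Σ y_t Φ_{X_t};   η ← √L/R².
3: loop
4:    τ ← Q³η. Draw N fillings X_t from ν ∝ ψ(ŝ/τ) and test them.
5:    ŝ ← ŝ + (2τ/N) Σ y_t Φ_{X_t}.
6:    If η = η*, return ŝ. Otherwise η ← max(η/R, η*).
7: end loop
```

**Proposition 1.** For some $\rho\asymp1$, the error $\Delta=\hat s-\rho s$ of Algorithm 1 satisfies $|\mathbb E\Delta|=\tilde O(\eta_*)$ w.o.p., where the mean is over the library. Let $\Lambda$ be a linear functional on $\mathcal H$ that vanishes on constants and is chosen before the last round. Then w.o.p.

$$|\Lambda(\Delta)|=\tilde O\big(\eta_*\|\Lambda\|/\sqrt L\big).\tag{8}$$

*Proof.* Write $s^\circ=s-\mathbb Es$. Its orthogonal complement in $\mathcal H$ consists of the functions uncorrelated with $s$.

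*Sampling error.* Every sampling distribution used has polynomially bounded density relative to the library. So a fixed unit $a$ satisfies $|a|\le Q$ w.o.p. under it. By Hoeffding's inequality, $N^{-1}\sum y_t\Phi_{X_t}$ deviates from its mean by $\tilde O(N^{-1/2})$ in any fixed direction, w.o.p. Summing over an orthonormal basis, it deviates by $\tilde O(R^{-3})$ in norm.

*Line 1.* Apply Lemma 3 with $g=0$ and $h(z)=\operatorname{sign}(z+\zeta)1_{\{|z-\mathbb Es|\le Q\sqrt L\}}$. This gives

$$\mathbb Ey=\int\operatorname{sign}(z)\varphi(z)\,dz+\tilde O(L^{-1/2}).$$

The empirical means are accurate to $R^{-3}$ w.o.p. By item 4 of Lemma 2, the chosen background has $|\mathbb Ey|\le3R^{-3}$. Hence $|\mathbb Es|=O(\sqrt L/R^3)$.

*Line 2.* Let $a\perp s^\circ$ be a unit vector. Expand $F(a)$ and apply Lemma 3 with the same $h$. For each value of $\zeta$,

$$\mathbb E[ya]=\mathbb Ea\int h\varphi+\tilde O(L^{-1/2})=O(R^{-3}).$$

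In the remaining direction, (7) gives

$$\sqrt V\ge\mathbb E[ys^\circ]\ge\mathbb E|s^\circ|-2(|\mathbb Es|+1)\ge c\sqrt L.$$

So with $\rho'=\sqrt L\,\mathbb E[ys^\circ]/V\asymp1$, we have $\|\hat s-\rho's\|=\tilde O(\sqrt L/R^3)\le\eta$.

*The loop.* Suppose $\|\hat s-\rho's\|\le\eta$. Put $\rho=\operatorname{Cov}(\hat s,s)/V$ and $r=\rho s-\hat s$. Then $|\rho-\rho'|\le\eta/\sqrt V$ and $\|r\|=O(\eta)$, so Lemma 4 applies. It shows that the expected update in line 5 is $r+r'+\lambda s^\circ$, where

$$\|r'\|=\tilde O\big(\tau(1+\tau)/\sqrt L\big),\qquad\lambda=2\tau\,\mathbb E_\nu[ys^\circ]/V.$$

Under $\nu$ we have $|s|=O(\tau)$ w.o.p., so $|\lambda|=O(\tau/\sqrt L)$. Writing $Z$ for the sampling error of the update, the new estimate is

$$(\rho+\lambda)s-\lambda\,\mathbb Es+r'+Z.\tag{9}$$

The last three terms have norms $O(\tau/R^3)$, $\tilde O(\tau/R^2)$ and $\tilde O(\tau/R^3)$. These sum to at most $\eta/R$, which restores the invariant. The scale moves by $o(1)$ in each of $O(1)$ iterations.

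In the last iteration, $\tau=\tilde O(\eta_*)$ and $\tau\le1$. In (9), $\Lambda$ kills the constant term, $\|r'\|=\tilde O(\eta_*/\sqrt L)$, and $|\Lambda(Z)|=\tilde O(\tau\|\Lambda\|/\sqrt N)$. This proves (8) with scale $\rho+\lambda$. The bound on $\mathbb E\Delta$ follows from $\|\Delta\|\le\eta_*/R$. $\square$

#### 1.3.6 Calibration Across Designs

*Proof of Theorem 2.* Apply Lemma 1 if needed, then Lemma 2. Run Algorithm 1 on all designs in parallel. Design $b$ returns $\hat s_b$ with its own unknown scale $\rho_b$.

*Aligning the scales.* Let $v=(v_j)_{j\in J}$, where $J$ is shared by designs $b$ and $1$. Then $\|v\|_2\asymp\sqrt L$. Let $\hat v^b$ be the corresponding vector of effects of $\hat s_b$. By (8), the vector $\hat v^b-\rho_bv$ has norm $\tilde O(\eta_*)$, and its component along $v$ is $\tilde O(\eta_*/\sqrt L)$. Therefore

$$\|\hat v^b\|_2=\rho_b\|v\|_2\big(1+\tilde O(\eta_*/L)\big),$$

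and likewise for design 1. Multiply $\hat s_b$ by $\|\hat v^1\|_2/\|\hat v^b\|_2$. Since $|\Lambda(s)|\le\|\Lambda\|\sqrt V$, the bound (8) now holds for every design with the common scale $\rho=\rho_1$.

*Assembling the score.* Let $x^S$ be $x$ with spacers outside $S$. Möbius inversion gives

$$s(x)-s(0)=\sum_{S}\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}s(x^{S'}),$$

where $S$ ranges over the nonempty subsets of members of $\mathcal A$. Assign each $S$ to one block $A\supseteq S$. By item 2 of Lemma 2, its inner sum is a bounded combination of the effects of that block.

Thus $s(x)-s(0)=\sum_b\Lambda_{b,x}(s)$, where $\Lambda_{b,x}$ is a known functional on the space of design $b$. It vanishes on constants and has norm $O(\sqrt L)$. For neighbors $x,x'$, the difference $\Lambda_{b,x}-\Lambda_{b,x'}$ has norm $O(1)$, and there are only $O(L)$ distinct such differences.

After line 1, fix a peptide $x^0$ in the first library. Define

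$$\hat s(x)=\hat s_1(x^0)+\sum_b(\Lambda_{b,x}-\Lambda_{b,x^0})(\hat s_b).$$

Evaluation at $x^0$ is the library mean plus a functional of norm $O(\sqrt L)$ that vanishes on constants. Proposition 1 now gives (2) and (3) with $\tilde O(\eta_*)=o(\varepsilon)$ in place of $\varepsilon$. Multiplying $\hat s$ by a constant makes $\rho\ge1$.

*Cost.* There are four rounds before the loop and $O((p+1)/\alpha)$ within it. Including repeats, they use $\tilde O(LR^8(1+\sigma^2/\varepsilon^2))$ tests. Line 4 uses rejection sampling, which takes polynomial time by Lemma 4 and needs no extra tests.

For the four-round version, follow line 1 by one round of $\tilde O(N\sqrt L/\eta_*)$ uniform fillings. Split these into disjoint pools, one for line 2 and one for each iteration. Then run the algorithm offline by rejection from these pools. Acceptance does not depend on a candidate's outcome, so the accepted tests have the required distribution. $\square$

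### 1.4 Optimizing Multiple Activities

With noise, the uniform accuracy used in Corollary 1 would cost at least $L^2$ tests in our bound. We avoid this by showing that accuracy is needed only near polynomially many peptides. The use of linear programming reduced costs is familiar from random knapsack problems [7].

*Proof of Theorem 1.* We first establish three properties of the prior.

*Step 1: conditions (T) and (N).* Chebyshev's inequality for $\sum_j\exp(\operatorname{osc}(w_{ij})/(2B))$ gives (T), with a larger constant, with probability $1-o(1)$.

Choose $C$ so that $\mathbb P(|v_j|>C)\le1/2$. For $\theta\ge1$, the set of $v\in[-C,C]$ with $|\sin(\theta v/2)|\le t$ has measure $O(t)$. Bounded density therefore gives $\mathbb E\sin^2(\theta v_j/2)\ge c$. Hoeffding's inequality on a polynomial grid gives (N) with $\Theta=L^3$.

*Step 2: few near-ties.* Let $\mathcal M$ be the set of $\mu\in L^{-2}\mathbb Z^d$ with $1/(2d)\le\|\mu\|_\infty\le L$. For an interval $I$ containing the labeling site, let $E_I$ be the peptides with spacers outside $I$. Let $x(I,\mu)$ maximize $s_\mu=\sum_i\mu_is_i$ on $E_I$.

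At each position, the gap between the two best letters for $s_\mu$ is at most $t$ with probability $O(t)$. By Chernoff's bound, at most $k/2$ positions have gap below $2ck/L$, except with probability $e^{-\Omega(k)}$. So w.o.p., for all $I$, all $\mu\in\mathcal M$ and all $x\in E_I$,

$$s_\mu(x(I,\mu))-s_\mu(x)\ge ck^2/L\quad\text{whenever }k=\operatorname{dist}(x,x(I,\mu))\ge\sqrt L.\tag{10}$$

Any set of $e^{\gamma L}$ peptides contains one at distance $\Omega(L)$ from a given peptide. Applying (10) to $\pm s_i$ shows that the hypothesis of the theorem implies $\max s_i=\Omega(L)$ and $-\min s_i=\Omega(L)$.

*Step 3: no length is borderline.* Put $\varepsilon=L^{-\alpha/4}$. Let $U_\ell$ be the maximum of $\min_is_i$ over peptides of length at most $\ell$. We claim that with probability $1-o(1)$,

$$|U_\ell|>\varepsilon Q^2\quad\text{for all }\ell.\tag{11}$$

W.o.p., every run of $\lceil Q^2\rceil$ positions contains one where replacing the spacer by letter 1 raises all scores by at least $1/B$. The nondecreasing sequence $U_\ell$ then grows by at least $1/B$ over any $2\lceil Q^2\rceil$ steps. So each unit interval contains $\tilde O(1)$ of its terms.

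Now condition on the effects. With probability $1-o(1)$, the vector of intercepts lies in a fixed cube of side $2Q$. Adding $t$ to every intercept adds $t$ to every $U_\ell$. Integrating along such lines, the part of the cube where (11) fails has volume $\tilde O(\varepsilon)$. The intercepts have bounded density, so the claim follows.

*Step 4: the policy.* Fix scores with these properties. Apply case (a) of Theorem 2 to each activity, with accuracy $\varepsilon$ and with both $\alpha$ and $p$ replaced by $\alpha/4$. This gives the stated numbers of tests and rounds.

The estimates are additive. Round their coefficients to multiples of $\varepsilon/L$, which preserves (2) and (3) up to a constant factor. Dynamic programming over the $d$ partial sums maximizes $\min_i\hat s_i$ on each $E_I$ in polynomial time. Take the least $\ell$ for which some interval of size $\ell$ has a positive maximum, and return the best peptide over intervals of that size. If there is no such $\ell$, report that there is no hit.

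*Step 5: correctness.* The peptides $x(I,\mu)$ are polynomially many and depend only on the true scores. So (3) holds at all of them w.o.p. Call a peptide *covered* if it is within distance $Q\sqrt L$ of one of them. By (2), every covered $x$ has $|\Delta_i(x)|=O(\varepsilon Q)$.

Let $(t_i)$ be either $(\rho_is_i)$ or $(\hat s_i)$, and let $x$ maximize $\min_it_i$ on $E_I$. We show that $x$ is covered.

Relax the choice of letter at each position to a probability vector. A basic optimal solution of this linear program has at most $d$ fractional positions, so rounding it loses $O(Q)$. By duality, the value of the program is $\max_{E_I}\sum_iq_it_i$ for some probability vector $q$. Hence

$$\sum_iq_it_i(x)\ge\min_it_i(x)\ge\max_{E_I}\sum_iq_it_i-O(Q).$$

Let $\mu\in\mathcal M$ be nearest to $(q_i\rho_i)$, and put $k=\operatorname{dist}(x,x(I,\mu))$. By (2),

$$s_\mu(x(I,\mu))-s_\mu(x)=O\big(Q+k/\sqrt L\big).$$

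If $k>Q\sqrt L$, this contradicts (10). So $x$ is covered.

Both maximizers are covered, so the maxima of $\min_i\hat s_i$ and $\min_i\rho_is_i$ on each $E_I$ differ by $O(\varepsilon Q)$. Since $\rho_i\ge1$, (11) shows that at every length the estimated maximum has the sign of $U_\ell$ and has size at least $\varepsilon Q^2/2$. The policy therefore selects the optimal length, or correctly reports no hit. The returned peptide is covered and its estimated scores are at least $\varepsilon Q^2/2$, so its true scores are positive. $\square$

**Remark.** These results are asymptotic in $L$, and we make no numerical claim for the 38 positions of [13]. They assume that the spacer is a real residue that may appear anywhere in a tested peptide. They also leave aside the cost of finding the first examples of each activity.

## 2 Lower Bounds, and Where Probability-of-improvement Stalls

By Proposition 1 of [13], POOL tests only peptides whose fitness exceeds its benchmark, typically that of the best known hit. Our policy tests long peptides that need not improve on anything. Part (b) below shows that this difference can matter exponentially.

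**Theorem 3.** Let $K=3$, $d=1$ and $\sigma=0$, with $L$ divisible by 4 and the labeling site at position 1. All bounds below are for success probability at least $1/2$.

(a) There is a regular prior, satisfying the hypotheses of Theorem 1 w.o.p., under which every policy needs $\Omega(L)$ tests to find a shortest hit. Under the same prior, achieving (2) with $\varepsilon=1$ in a fixed number $m$ of rounds needs $\Omega(L^{1+1/(2m)})$ tests.

(b) There is a prior on additive scores, with a known hit of length $L/2$, under which the policy of Corollary 1 w.o.p. finds a shortest hit, of length $L/4$, using $O(L^{1+\alpha})$ tests. Any policy that tests only peptides shorter than the best known hit needs $e^{\Omega(L)}$ tests to find any shorter hit.

(c) If (N) is dropped from the hypotheses of Theorem 2, there is a prior under which every policy needs $e^{\Omega(L)}$ tests to find a shortest hit.

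*Proof.* By averaging, it suffices to consider deterministic policies.

(a) Let $w_j(0)=0$, let $w_j(1),w_j(2)\sim\mathcal N(1,1)$, and let $\beta\sim\mathcal N(-L/2,1)$, all independent. W.o.p. the all-1 peptide is a hit and the all-0 peptide is not, so these fixed peptides serve as examples. Also w.o.p., most peptides in $\{1,2\}^L$ are hits and most peptides of length at most $L/3$ are not.

The better non-spacer letter has mean effect $1+1/\sqrt\pi>3/2$. So w.o.p. some hit has length at most $L/3$. A fixed peptide of such length is a hit with probability at most $e^{-L/25}$. A policy with $T$ tests has at most $2^T$ possible outputs, so it succeeds with probability at most $2^Te^{-L/25}+o(1)$.

For the second claim, let $n=2L+1$ be the number of parameters, and pad so that $T\ge n$. By Sauer's lemma [12], $T$ linear forms in $n$ variables have at most $(eT/n)^n$ patterns of nonnegativity. So $m$ rounds allow at most $(eT/n)^{nm}$ outputs.

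An output satisfies (2) only if the $2L$ true effects lie within $L^{-1/2}$, in the maximum norm, of a ray determined by that output. W.o.p. all effects are at most $L$ in size. They must then lie in one of $O(L^{3/2})$ cubes of side $4/\sqrt L$, an event of probability $O(L^{3/2}(16/L)^L)$. Success probability $1/2$ forces $T=\Omega(L^{1+1/(2m)})$.

(b) Name the letters $0,+1,-1$, and put $\ell=L/2-1$. Let

$$s(x)=-\frac12+\frac1\ell\sum_{j\le\ell}z_jx_j+x_{\ell+1}+\sum_{j>\ell+1}v_jx_j,$$

where the $z_j$ are independent uniform signs and the $v_j$ are independent and uniform on $[1,2]$. The peptide with $+1$ at position $\ell+1$ and spacers elsewhere is a hit of length $L/2$. The shortest hit has length $L/4$ and score $1/(2\ell)$.

Condition (T) is immediate, and the last $L/2$ positions give (N) w.o.p. Setting all those positions to $+1$, or all to $-1$, gives the examples for case (b) of Theorem 2. So Corollary 1 with $\delta=1/(2L)$ finds the shortest hit.

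For each fixed $x$, Hoeffding's inequality gives

$$\mathbb P\Big(\Big|\frac1\ell\sum_{j\le\ell}z_jx_j\Big|\ge\frac12\Big)\le2e^{-\ell/8}.\tag{12}$$

Until its first success, a policy restricted to length at most $\ell$ sees only misses, so it follows a fixed list. With $T$ tests and one output, it succeeds with probability at most $2(T+1)e^{-\ell/8}$.

(c) In the same construction, set $v_j=1$ for all $j>\ell+1$. Apart from the term in (12), every score is now a half-integer. Consider the tests and output that a policy would produce if that term were zero. By (12), the true labels of all these peptides agree with that run, except with probability $2(T+1)e^{-\ell/8}$. In that run, no peptide of length at most $\ell$ is a hit. $\square$

**Remark.** Part (a) shows that the exponent 1 in Theorem 1 cannot be lowered. It also shows that $L^{1+\Theta(1/m)}$ is the correct cost of the estimate in Theorem 2 with $m$ rounds, for large fixed $m$ and $\sigma=0$. We have not determined whether the shortest hit alone admits a better trade-off between rounds and tests.
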